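\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pre}{\mathit{prec}}
\newcommand{\just}{\mathit{just}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Some}{\mathit{Some}}
\newcommand{\One}{\mathit{One}}
\newcommand{\All}{\mathit{All}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\UP}{\mathrm{UP}}
\newcommand{\Sig}{\Sigma^p_2}
\newcommand{\USig}{\mathrm{U}\Sigma^p_2}
\newcommand{\poly}{\mathrm{poly}}

\title{Exact Conditions and Lower Bounds for\\
Bijective Translations among Default Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider translations between variants of propositional default logic that
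may add variables and must put the extensions of a theory in bijection with
those of its translation. The original theory is assumed to have extensions.
Liberatore left open seven cases of translation from constrained or rational
default logic to Reiter or justified default logic. We prove that the three
about polynomial time are equivalent to $\NP^\NP=\UP^\NP$, and the four about
polynomial size to a nonuniform version of this equality. For translations
that may copy the background theory but not inspect it, which include the
modular ones, we answer all seven negatively with no complexity assumption:
exponential size is necessary. We also show that a polynomial-size translation
in any of these cases collapses the polynomial hierarchy if it allows
recovering a process of the original theory.
\end{abstract}

\section{Introduction}

The meaning of a default theory \cite{Rei80} is its set of extensions. A
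translation between two variants of default logic is \emph{faithful} if it
preserves this set once the variables it adds are forgotten. Forgetting may
merge distinct extensions of the translated theory; if it never does, the
translation is \emph{bijective}. This property is what allows a translation to
be used for counting extensions or for listing them without repetitions.

The variants considered in this article fall into two groups. Reiter and
justified default logic \cite{Rei80,Luk88} check justifications one at a time,
and we call them \emph{local}. Constrained and rational default logic
\cite{DSJ94,MT95} check them all together, and we call them \emph{global}. In a
global semantics an extension may arise from exponentially many sets of
defaults, which differ in assumptions that leave no trace in the conclusions.
In a local semantics this cannot happen. A bijective translation from a global
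to a local semantics has to remove this redundancy.

Janhunen \cite{Jan03} compared syntactic restrictions of default logic by means
of translations that are bijective and modular. Delgrande and Schaub
\cite{DS05} translated the global semantics into Reiter default logic in
polynomial time. Their translations record the justifications in the
conclusions, and so are not bijective when an extension consists of conclusions
only. Liberatore \cite{Lib04} gave polynomial-size faithful translations into
normal default logic, which are not bijective either.

The closest work is a later article by Liberatore \cite{Lib07}, which tabulates
the bijective translations among the four variants. Seven of its entries are
open, all from a global to a local semantics. He proved that a polynomial-time
translation would imply $\NP^\NP=\UP^\NP$, and that a polynomial-size one would
have consequences for the counting hierarchy. He asked for a negative result
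that is unconditional, or that only assumes that the polynomial hierarchy does
not collapse.

We first give a necessary and sufficient condition for each open entry
(Table~\ref{table}). Writing $\USig$ for $\UP^\NP$, the conditions are
\[
\text{(U)}\quad \Sig=\USig,
\qquad\qquad
\text{(U$'$)}\quad \Sig\subseteq\USig/\poly .
\]
Except for the necessity of (U), these implications are new. The construction
behind them also improves the unconditional translations of \cite{Lib07}, which
need one of the logically strongest extensions as an additional input. Any
extension is enough, and Reiter theories can be translated bijectively into
normal ones (Theorem~\ref{known}).

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c|c|}
 & \multicolumn{2}{c|}{Polynomial time} & \multicolumn{2}{c|}{Polynomial size}\\
From $\downarrow$ \quad To $\rightarrow$ & Reiter & Justified & Reiter & Justified\\
\hline
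Constrained & iff (U) & iff (U) & iff (U$'$) & iff (U$'$)\\
Rational    & iff (U) & $*$     & iff (U$'$) & iff (U$'$)\\
\hline
\end{tabular}
\caption{Existence of bijective faithful translations (Theorems~\ref{time}
and~\ref{size}). The entry $*$ is not among the open ones of \cite{Lib07}. For
schematic translations every entry is unconditionally negative
(Corollary~\ref{expo}).}
\label{table}
\end{table}

These equivalences show what a negative result about arbitrary translations
would require. An unconditional one would separate P from NP. A collapse of the
polynomial hierarchy would have to follow from (U), the second-level analogue of
$\NP=\UP$, and that equality is not known to imply a collapse \cite{CCH26}. We
prove neither for arbitrary translations. We do prove a result of each kind for
a natural class of them.

A translation is \emph{schematic} if it may copy the background theory anywhere,
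with any substitution for its variables, but does not otherwise depend on it.
Modular translations are schematic, and so are the two translations of Delgrande
and Schaub mentioned above. We exhibit sets of defaults of size $O(n)$ for which
every faithful schematic translation from a global semantics into Reiter default
logic satisfies
\[
k\,w\,m\log(m+1)=\Omega(2^n).
\]
Here $m$ is the number of defaults produced, $w$ is the number of copies of the
background theory, and at most $k$ extensions correspond to each original one.
The bound needs no complexity assumption, and for these sets of defaults it is
tight up to the logarithm. For justified default logic we obtain
$kwm^2=\Omega(2^n)$ (Theorem~\ref{lower}).

A translation is \emph{traceable} if a process of the original theory can be
recovered, in polynomial time with an NP oracle, from a corresponding process of
the translated one. A traceable polynomial-size bijective translation from a
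global to a local semantics collapses the polynomial hierarchy to its fourth
level (Theorem~\ref{trace}).

\section{Definitions}

\subsection{Default Logics}

We adopt the operational semantics and the conventions of \cite{Lib07}. A
default $d=\frac{\alpha:\beta}{\gamma}$ has precondition $\pre(d)=\alpha$, one
justification $\just(d)=\beta$, and consequence $\cons(d)=\gamma$, all
propositional. On sets and sequences of defaults, $\just$ and $\cons$ denote
conjunctions. A theory $T=\langle D,W\rangle$ consists of a finite set of
defaults and a consistent formula, its background theory. For a set or sequence
$A$ of defaults we write $E_A$ for $W\wedge\cons(A)$. A truth assignment is
identified with the conjunction of its literals.

A \emph{process} is a sequence $\Pi$ of distinct defaults such that $E_\Pi$ is
consistent and each precondition follows from $W$ and the earlier consequences.
It is \emph{locally successful} if $E_\Pi\wedge\just(d)$ is consistent for each
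$d\in\Pi$, and \emph{globally successful} if $E_\Pi\wedge\just(\Pi)$ is
consistent. The four semantics select the following processes.

\begin{description}
\item[Reiter:] the locally successful $\Pi$ for which no $d\notin\Pi$ has
$E_\Pi\models\pre(d)$ and $E_\Pi\wedge\just(d)$ consistent.
\item[Rational:] the globally successful $\Pi$ for which no $d\notin\Pi$ has
$E_\Pi\models\pre(d)$ and $E_\Pi\wedge\just(\Pi)\wedge\just(d)$ consistent.
\item[Justified:] the maximal locally successful processes.
\item[Constrained:] the maximal globally successful processes.
\end{description}

Maximal means that no default can be appended to obtain another such process.
The set $A$ of the defaults of a selected process is a \emph{selected set}, and
$\Cn(E_A)$ is the \emph{extension} it generates.

A default is \emph{seminormal} if its justification entails its consequence. If
all defaults are seminormal, the two global semantics select the same processes:
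the condition that rational default logic forbids for $d$ then says that $d$ can
be appended with global success. We abbreviate the \emph{normal} default
$\frac{\alpha:\gamma}{\gamma}$ as $\alpha\Rightarrow\gamma$. If all defaults are
normal, all four semantics select the maximal processes. We call this common
restriction \emph{normal default logic}, and count it among the local semantics.

The next facts are standard; see \cite{Ros99,Lib04} for closely related ones.

\begin{lemma}\label{basic}
\begin{enumerate}
\item In every semantics, whether a set of defaults is selected can be decided
in polynomial time with an NP oracle.
\item In a local semantics, distinct selected sets generate distinct extensions.
\item In justified and constrained default logic, a selected set exists and can
be found in polynomial time with an NP oracle.
\end{enumerate}
\end{lemma}

\begin{proof}
To order a set $A$ into a process, repeatedly append any of its remaining
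defaults whose precondition is entailed. By monotonicity, this exhausts $A$ if
any order does. The other conditions do not depend on the order and consist of
polynomially many consistency tests.

Let $A$ be selected in a local semantics. Every $d\in A$ has
$E_A\models\pre(d)\wedge\cons(d)$ and $E_A\wedge\just(d)$ consistent. A default
outside $A$ with these properties would violate Reiter's condition. It could
also be appended without changing the conclusions, which violates maximality.
Hence $\Cn(E_A)$ determines $A$.

For the last claim, start from the empty process and append defaults as long as
the result is a successful process.
\end{proof}

\subsection{Translations}

Let $X$ be the set of variables of $T$. Two formulae, or two extensions, are
\emph{var-equivalent} if they have the same consequences over $X$.

\begin{definition}
A theory $T'$ is a \emph{faithful translation} of $T$ if every extension of
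either theory is var-equivalent to an extension of the other. It has
\emph{multiplicity at most $k$} if each extension of $T$ is var-equivalent to at
most $k$ extensions of $T'$. It is \emph{bijective} if this holds with $k=1$.
\end{definition}

A translation between two semantics provides such a $T'$ for every $T$ that has
an extension. It is \emph{polysize} if the size of $T'$ is bounded by a
polynomial in that of $T$. A theory without defaults is its own translation, so
we assume that the original theory has at least one.

\subsection{Unambiguous Computations}

A language $L$ is in $\USig=\UP^\NP$ if there are a polynomial $p$ and a
predicate $R\in\Delta^p_2$ such that the number of $v\in\{0,1\}^{p(|x|)}$
satisfying $R(x,v)$ is one for $x\in L$ and zero for $x\notin L$. In the
definition of $\USig/\poly$, the predicate also receives a polynomially long
advice string that depends only on $|x|$. The condition on the number of
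witnesses is required for that advice only.

In both definitions $R$ can be taken in coNP. Extend $v$ with the answers of the
satisfiability oracle and with the lexicographically least model of each
satisfiable query, padding with zeros. These data are unique, and their
correctness is a coNP condition.

\section{Polynomial Time Translations}

Our translations have two stages. The extensions of a theory are first described
by a quantified formula, and this formula is then turned into a default theory.
The second stage is unconditional. Condition (U) is used in the first stage
only, to remove an existential quantifier.

\subsection{Preliminary Results}

Let $T=\langle\{d_1,\ldots,d_m\},W\rangle$. For a tuple $C=(c_1,\ldots,c_m)$ of
variables or truth values, define
\[
G(C)=W\wedge\bigwedge_{i=1}^m\bigl(c_i\rightarrow\cons(d_i)\bigr).
\]
The \emph{code} of an extension $E$ is the string $c$ with $c_i=1$ exactly when
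$E\models\cons(d_i)$. Since $E=\Cn(G(c))$, extensions and codes are in
bijection, regardless of how many sets generate each extension.

Consider a formula $F(P,U,Y)$ over three disjoint tuples of new variables, with
$|P|\geq m$. An assignment $\pi$ to $P$ is \emph{accepted} if
$\exists U\forall Y.F(\pi,U,Y)$ is true.

\begin{definition}
The formula $F$ is a \emph{description} of $T$ if taking the first $m$ bits is a
bijection from the accepted assignments to the codes of the extensions of $T$.
It is \emph{plain} if $U$ is empty.
\end{definition}

\begin{lemma}\label{description}
In every semantics a description of $T$ can be computed in polynomial time. It
can be made plain if the semantics is local or {\rm(U)} holds. If {\rm(U$'$)}
holds, $T$ has a plain description of polynomial size.
\end{lemma}

\begin{proof}
Let $L$ be the set of pairs $(T,c)$ such that $c$ is the code of an extension of
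$T$, encoded so that their length depends only on $T$. By Lemma~\ref{basic},
$L\in\Sig$: guess a set of defaults, and check that it is selected and generates
an extension with code $c$. Cook's theorem applied with $T$ fixed gives a
description in which $P$ holds $c$.

If the semantics is local, the guessed set is unique, so $L\in\USig$. The same
membership follows from (U) for every semantics. Take a coNP predicate
$R((T,c),v)$ with unique witnesses. Cook's theorem gives a formula $F(P,Y)$ such
that $F(cv,Y)$ is valid exactly when $R((T,c),v)$ holds. This is a plain
description. Under (U$'$) the same is done with the advice fixed.
\end{proof}

A normal theory cannot discard a wrong guess. As in \cite{Lib04,Lib07}, wrong
guesses will be redirected to one particular extension. This extension need not
be known to the translation, since the translated theory can compute it.

\begin{definition}
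A \emph{seed} of $T$ is a satisfiable formula $K$ over new variables
$r_1,\ldots,r_\ell$, together with an $m$-tuple $R_0$ of these variables, such
that the lexicographically greatest model of $K$ assigns to $R_0$ the code of an
extension of $T$.
\end{definition}

For example, if $e$ is a code then $R_0=e$ is a seed. The next lemma is an
instance of Krentel's reduction to maximum satisfying assignment \cite{Kre88}.

\begin{lemma}\label{seed}
A seed can be computed in polynomial time from $T$ and a formula equivalent to
one of its extensions. In justified and constrained default logic it can be
computed in polynomial time from $T$ alone.
\end{lemma}

\begin{proof}
In both cases a code can be computed by a polynomial-time machine with a
satisfiability oracle, in the second case by Lemma~\ref{basic}. Clock and pad
the machine so that, whatever the answers, it makes the same number of queries
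and outputs $m$ bits. By Cook's theorem, build a formula $K$ whose models
describe a string of answers, the run on these answers, a model of each query
answered positively, and the output $R_0$. Put the answer bits first.

The correct answers extend to a model of $K$. A lexicographically greater string
of answers does not, because its first deviation is a positive answer to an
unsatisfiable query. The greatest model therefore contains the correct output.
\end{proof}

\subsection{From Descriptions to Default Theories}

Fix a description $F(P,U,Y)$ and a seed $K$ on disjoint variables. Let
$P=(p_1,\ldots,p_n)$ and $C=(p_1,\ldots,p_m)$. Take new variables
$Q=(q_1,\ldots,q_n)$, $t_0,\ldots,t_\ell$ and $a$, and define
\[
\Some=\bigwedge_i(p_i\vee q_i),\qquad
\One=\bigwedge_i(p_i\not\equiv q_i),\qquad
\All=\bigwedge_i(p_i\wedge q_i).
\]

A bit is guessed by concluding either $p_i$ or $q_i$. These conclusions are
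compatible, so a wrong guess can be erased by concluding all of them. This is a
form of the saturation technique of Eiter and Gottlob \cite{EG95}. The values of
$U$ are guessed in the justifications and concluded under the condition $a$, as
in \cite{Lib07}, so that concluding $\neg a$ erases them.

The theory $\Theta(F,K)$ has background theory $K\wedge t_0$ and the following
defaults.
\begin{align}
&t_{j-1}\Rightarrow t_j\wedge r_j,\qquad
 t_{j-1}\wedge\neg r_j\Rightarrow t_j && (1\leq j\leq\ell)\label{d1}\\
&t_\ell\Rightarrow p_i,\qquad t_\ell\Rightarrow q_i && (1\leq i\leq n)\label{d2}\\
&\frac{t_\ell:u}{a\rightarrow u},\qquad
 \frac{t_\ell:\neg u}{a\rightarrow\neg u} && (u\in U)\label{d3}
\end{align}
It also has two defaults that produce the result:
\begin{align*}
g&:\quad t_\ell\wedge\Some\wedge
 \bigl((a\wedge\One)\rightarrow(F\wedge C\neq R_0)\bigr)
 \ \Rightarrow\ \neg a\wedge\One\wedge G(C),\\
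f&:\quad t_\ell\ \Rightarrow\ \neg a\wedge\All\wedge G(R_0).
\end{align*}
All defaults are seminormal, and they are all normal if $F$ is plain.

\begin{lemma}\label{theta}
Under either global semantics, $\Theta(F,K)$ is a bijective faithful translation
of $T$. If $F$ is plain, this holds under every semantics.
\end{lemma}

\begin{proof}
It suffices to determine the maximal globally successful processes. Let $\rho$
be the greatest model of $K$, and $e$ the code it assigns to $R_0$.

\medskip\noindent\emph{The first $\ell$ defaults.}
We claim that, for $j\leq\ell$, the first $j$ defaults of a maximal process are
forced, come one from each of the first $j$ pairs (\ref{d1}), and give
conclusions equivalent to
$K\wedge t_0\wedge\cdots\wedge t_j\wedge\bigwedge_{i\leq j}(r_i=\rho_i)$.
Assume this for some $j<\ell$. The unused default of each earlier pair can never
be applied, since its precondition or its consequence contradicts the value of
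$r_i$. The variables $t_{j+1},\ldots,t_\ell$ are not entailed, so only the next
pair can be used. If $r_{j+1}$ is consistent with the conclusions, then
$\rho_{j+1}=1$ and only the first default of this pair can be appended.
Otherwise $\rho_{j+1}=0$ and only the second can. This proves the claim.

The conclusions after $\ell$ steps are thus equivalent to
$\theta=\rho\wedge t_0\wedge\cdots\wedge t_\ell$. From then on, the defaults
(\ref{d2}) add a conjunction $J$ of variables from $P\cup Q$. The defaults
(\ref{d3}) add $a\rightarrow\mu$, where $\mu$ is a conjunction of literals over
$U$ that is consistent by global success.

The consequences of $f$ and $g$ contradict each other. If neither default has
been applied, $f$ can be appended, because $G(e)$ is consistent. Hence a maximal
process contains exactly one of them.

\medskip\noindent\emph{Processes containing $f$.}
Such maximal processes exist, since $f$ can be applied after the first $\ell$
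defaults. The consequence of $f$ entails those of (\ref{d2}) and (\ref{d3}).
They therefore all generate the same extension,
\[
\Cn\bigl(\theta\wedge\neg a\wedge\All\wedge G(e)\bigr).
\]

\noindent\emph{Processes containing $g$.}
Just before $g$ the conclusions are $\theta\wedge J\wedge(a\rightarrow\mu)$. They
entail $\Some$ and are consistent with $\One$, so $J$ contains exactly one of
$p_i$ and $q_i$ for each $i$. Thus $J\wedge\One$ is equivalent to
$(P=\pi)\wedge(Q=\bar\pi)$ for an assignment $\pi$ with complement $\bar\pi$. Let
$c$ be the first $m$ bits of $\pi$. The last conjunct of the precondition of $g$
is entailed exactly when $\mu\models F(\pi,U,Y)$ and $c\neq e$. In particular,
$\pi$ is accepted.

A later default of type (\ref{d2}) has a consequence consistent with the values
of $P$ and $Q$, hence entailed by them. The consequences of (\ref{d3}) are
entailed by $\neg a$. The extension is therefore
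\begin{equation}\label{ext}
\Cn\bigl(\theta\wedge\neg a\wedge(P=\pi)\wedge(Q=\bar\pi)\wedge G(c)\bigr).
\end{equation}
Conversely, let $\pi$ be accepted with $c\neq e$, and let $\mu$ be an assignment
to $U$ that witnesses this. After the first $\ell$ defaults, apply those of
(\ref{d2}) representing $\pi$, those of (\ref{d3}) representing $\mu$, and then
$g$. This is a globally successful process because $G(c)$ is consistent. Any
maximal continuation of it generates (\ref{ext}).

\medskip
Each code other than $e$ comes from exactly one accepted $\pi$. So there is
exactly one extension for each code. It is generated by $G$ of that code
together with a consistent conjunction of literals over new variables, and is
thus var-equivalent to the extension of $T$ with that code.
\end{proof}

Reiter default logic can discard wrong guesses, and so needs no seed.

\begin{lemma}\label{kill}
From $T$ and a plain description of it, a bijective faithful translation of $T$
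into Reiter default logic can be computed in polynomial time.
\end{lemma}

\begin{proof}
Take background theory $\top$, the defaults $\top\Rightarrow p_i$ and
$\top\Rightarrow q_i$, and
\[
g':\quad\Some\wedge(\One\rightarrow F)\ \Rightarrow\ \One\wedge G(C),
\qquad\qquad \frac{\top:\All}{\bot}.
\]
The last default belongs to no process, and the others are normal. A process is
therefore selected exactly when it is maximal and its conclusions contradict
$\All$. The latter holds exactly when it contains $g'$. As in the analysis of
$g$, the maximal processes containing $g'$ generate precisely the extensions
$\Cn((P=\pi)\wedge(Q=\bar\pi)\wedge G(c))$ for accepted $\pi$.
\end{proof}

\subsection{From Constrained and Rational to Reiter and Justified}

All our negative results use one family of defaults, a simplified form of those
in \cite[Sections 3.4 and 5]{Lib07}. Given disjoint tuples $Z$ and $U$, and a
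formula $F$ not mentioning $a$ or $b$, let $D_F$ consist of the pairs
\begin{gather*}
\top\Rightarrow z,\quad\top\Rightarrow\neg z\quad(z\in Z),\qquad\qquad
\frac{\top:u}{a\rightarrow u},\quad\frac{\top:\neg u}{a\rightarrow\neg u}
\quad(u\in U),\\
d^+:\ (a\rightarrow F)\Rightarrow\neg a\wedge b,\qquad\qquad
d^-:\ \top\Rightarrow\neg a\wedge\neg b.
\end{gather*}
For assignments $\zeta$ to $Z$ and $\mu$ to $U$, let $A^\pm(\zeta,\mu)$ consist
of $d^\pm$ and the defaults whose justifications are the literals of $\zeta$ and
$\mu$.

\begin{lemma}\label{hard}
Let $W$ be consistent and not mention $a$, $b$, $Z$ or $U$. In both global
semantics, the selected sets of $\langle D_F,W\rangle$ are all sets
$A^-(\zeta,\mu)$, and the sets $A^+(\zeta,\mu)$ such that
$W\models F[Z/\zeta,U/\mu]$. They generate
$\Cn(W\wedge\zeta\wedge\neg a\wedge\neg b)$ and
$\Cn(W\wedge\zeta\wedge\neg a\wedge b)$, respectively.
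\end{lemma}

\begin{proof}
The defaults are seminormal. The justifications of a set of them are jointly
consistent with $W$ exactly when the set contains at most one default of each
pair. Each pair has a default with precondition $\top$, so a globally successful
process is maximal exactly when it contains one default of each pair. Only the
precondition of $d^+$ remains to be checked, and this default can be put last.
We have $W\wedge\zeta\wedge(a\rightarrow\mu)\models a\rightarrow F$ exactly when
$W\models F[Z/\zeta,U/\mu]$. Finally, $\neg a$ entails $a\rightarrow\mu$.
\end{proof}

The polynomial-time half of the next lemma is due to Liberatore
\cite[Section 3.4]{Lib07}. The proof below uses one theory for all inputs of a
given length, and so also covers polynomial size.

\begin{lemma}\label{necessary}
A bijective faithful translation from a global to a local semantics implies
{\rm(U)} if it runs in polynomial time, and {\rm(U$'$)} if it is polysize.
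\end{lemma}

\begin{proof}
Let $L\in\Sig$. In time polynomial in $n$ one can build $F_n(Z,U,Y)$ such that a
string $x$ of length $n$ is in $L$ exactly when $\exists U\forall Y.F_n(x,U,Y)$.
By Lemma~\ref{hard}, the theory $\langle D_{F_n},\top\rangle$ has one extension
containing $(Z=x)\wedge b$ if $x\in L$, and none otherwise. The same holds for
its translation $T'_n$. By Lemma~\ref{basic}, the number of selected sets $A$ of
$T'_n$ with $E_A\models(Z=x)\wedge b$ is then one or zero accordingly, and these
sets can be recognized in $\Delta^p_2$. They are the required witnesses. The
theory $T'_n$ is computed in the first case and given as advice in the second.
\end{proof}

\begin{theorem}\label{time}
Each of the following polynomial-time bijective faithful translations exists if
and only if $\Sig=\USig$: from constrained to normal, from constrained to
justified, from constrained to Reiter, and from rational to Reiter default logic.
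\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{necessary}. Under (U), Lemma~\ref{description} gives
plain descriptions in polynomial time. For a constrained theory,
Lemma~\ref{seed} gives a seed, and Lemma~\ref{theta} a normal theory that serves
for all three targets. For a rational theory apply Lemma~\ref{kill}.
\end{proof}

A comparable equivalence is known one level lower: the number of distinct
outputs of an NP machine is always a \#P function if and only if $\NP=\UP$
\cite{KST89}. Here processes play the role of computations, and extensions that
of outputs.

\section{Known-Extension Translations}

Liberatore \cite[Section 4]{Lib07} translates rational into constrained default
logic, and Reiter into justified and constrained default logic, given an
extension that no other extension entails. Our construction does not need this
property.

\begin{theorem}\label{known}
Given a formula equivalent to any extension of the original theory, bijective
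faithful translations can be computed in polynomial time from rational to
constrained default logic and from Reiter to normal default logic. From
justified to normal default logic no extension needs to be given.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{description}, \ref{seed} and~\ref{theta}. For Reiter and
justified theories the description is plain.
\end{proof}

For rational theories the weaker requirement matters. In $\langle
D_F,\top\rangle$ with $Z$ empty, change the consequence of $d^-$ to $\neg a$ and
keep its justification. The selected sets do not change. Now $\Cn(\neg a)$ is
always an extension, and the stronger $\Cn(\neg a\wedge b)$ is one exactly when
$\exists U\forall Y.F$ is true, where $Y$ lists the other variables of $F$.
Finding a strongest extension is therefore $\Sig$-hard even when some extension
is known.

\section{Polysize Translations}

\subsection{From Constrained and Rational to Reiter and Justified}

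When only size is bounded, a seed is always available. The difference between
constrained and rational default logic then disappears.

\begin{theorem}\label{size}
For each of constrained and rational default logic as the source, and each of
normal, justified and Reiter default logic as the target, a polysize bijective
faithful translation exists if and only if $\Sig\subseteq\USig/\poly$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{necessary}. Under (U$'$), every theory has a plain
description of polynomial size. It has an extension by assumption, so it has a
seed of the form $R_0=e$. Apply Lemma~\ref{theta}.
\end{proof}

The translation can be made computable by searching for a smallest correct
output, since correctness is decidable.

\subsection{Traceable Translations}

The witness supplied by (U) or (U$'$) shows that something is an extension, but
need not show which defaults generate it. A translation that simulates the
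original defaults one by one does reveal this.

\begin{definition}
A faithful translation is \emph{traceable} if some polynomial-time algorithm
with an NP oracle, given a theory $T$, its translation $T'$ and a selected set
of $T'$, outputs a selected set of $T$ that generates a var-equivalent extension.
\end{definition}

A bijective traceable translation into a local semantics singles out one
selected set for each original extension. This allows us to adapt the argument
by which Hemaspaandra, Naik, Ogihara and Selman \cite{HNOS96} showed that
computing satisfying assignments uniquely collapses the polynomial hierarchy.
Its tournament step goes back to Ko \cite{Ko83}. We also use Yap's theorem that
$\Pi^p_2\subseteq\Sig/\poly$ implies $\mathrm{PH}=\Sigma^p_4$ \cite{Yap83}.

\begin{theorem}\label{trace}
If there is a traceable polysize bijective faithful translation from a global to
a local semantics, then $\Pi^p_2\subseteq\Sig/\poly$, and hence
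$\mathrm{PH}=\Sigma^p_4$.
\end{theorem}

\begin{proof}
Let $L$ and $F_n$ be as in Lemma~\ref{necessary}, and define
\[
F=\bigl(\neg s\rightarrow F_n(Z_0,U,Y)\bigr)\wedge
  \bigl(s\rightarrow F_n(Z_1,U,Y)\bigr).
\]
Let $T=\langle D_F,\top\rangle$, built with $Z_0Z_1$ in the role of $Z$ and $sU$
in that of $U$. Let $T'$ be its translation.

Consider two strings $x_0<x_1$ of length $n$, at least one of which is in $L$.
By Lemmas~\ref{hard} and~\ref{basic}, exactly one selected set of $T'$ has an
extension containing $(Z_0=x_0)\wedge(Z_1=x_1)\wedge b$. Tracing it gives a
selected set $A^+(x_0x_1,\mu)$ of $T$. If $i$ is the value of $s$ in $\mu$, then
$x_i\in L$. We say that $x_i$ is \emph{preferred} to $x_{1-i}$. Given $T$ and
$T'$, preference is a $\Sig$ predicate: guess the selected set, check it, and
trace it.

Every nonempty $B\subseteq L\cap\{0,1\}^n$ has an element $y$ to which at least
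half of its other elements are preferred. Start with $B=L\cap\{0,1\}^n$. Put such
a $y$ into a set $\Gamma$, delete from $B$ both $y$ and the elements preferred
to it, and repeat until $B$ is empty. Then $|\Gamma|\leq n+1$, and every string
of $L\cap\{0,1\}^n$ outside $\Gamma$ is preferred to some element of $\Gamma$.

On the other hand, every element of $\Gamma$ is preferred to every string of
length $n$ outside $L$. Hence $x\notin L$ exactly when $x\notin\Gamma$ and all
elements of $\Gamma$ are preferred to $x$. This is a $\Sig$ condition with advice
$(T,T',\Gamma)$.
\end{proof}

\section{Schematic Translations}

The translations obtained from (U) examine the text of the whole theory through
Cook's theorem. In this section we show that translations which treat the
background theory as a black box cannot be both bijective and polysize, whether
or not (U) holds.

\subsection{Templates}

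A \emph{template} $\tau$ is written like a default theory, except that its
formulae may contain an additional $r$-ary connective $\mathsf w$. For a formula
$W$ over variables $v_1,\ldots,v_r$, the theory $\tau[W]$ is obtained by
replacing each $\mathsf w(\psi_1,\ldots,\psi_r)$ with
$W[v_1/\psi_1,\ldots,v_r/\psi_r]$. Occurrences of $\mathsf w$ may be nested and
may appear in the background theory or in any part of a default. Defaults that
become equal are kept as separate copies, which does not affect the extensions.

\begin{definition}
A translation is \emph{schematic} if, for every set of defaults $D$ and list of
variables $v_1,\ldots,v_r$, there is a template $\tau$ such that each
$\langle D,W\rangle$ with $W$ over these variables is translated into $\tau[W]$.
\end{definition}

The template may depend on $D$ in any way. A \emph{modular} translation
\cite{Got95,Jan03} maps $\langle D,W\rangle$ to $\langle D',W'\wedge W\rangle$,
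where $D'$ and $W'$ depend only on $D$. It is schematic with one occurrence of
$\mathsf w$. The translations from the global semantics in \cite{DS05}, and the
polynomial-time translations of \cite[Section 3]{Lib07}, are also schematic.

Let $U$, $V$ and $Y$ be disjoint tuples of $n\geq1$ variables each, and let
$N=2^n$. We define $D_n$ to be $D_F$ with $Z$ empty and $F=(U\neq V)$. It has size
$O(n)$. The truth table of a formula $W(V,Y)$ is an $N\times N$ table of bits,
with rows indexed by the values of $V$. It is nonzero exactly when $W$ is
consistent. By Lemma~\ref{hard}, for such a $W$:
\begin{quote}
$\langle D_n,W\rangle$ has one extension containing $b$ if the table of $W$ has
a zero row, and has none otherwise.
\end{quote}

The proof of the lower bound has two steps. We write the number of extensions of
$\tau[W]$ that contain $b$ as a short linear combination of narrow CNF formulae
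over the cells of the table. We then show that no such combination detects a
zero row. Combining restrictions with degree bounds in this way follows work on
threshold circuits \cite{Gre91,BU98}.

\subsection{Counting Extensions}

Fix a template $\tau$ with $m$ defaults and $w$ occurrences of $\mathsf w$. Let
$\mathcal C_w$ be the set of $0/1$-valued functions of the table that are
expressed by CNF formulae with at most $w$ literals per clause. It contains the
constant $1$ and is closed under products. Define
\[
\kappa=
\begin{cases}
(m+1)^m\,2^{4m+2}&\text{for Reiter default logic,}\\
(m+1)^m\,2^{m^2+4m+2}&\text{for justified default logic.}
\end{cases}
\]

\begin{lemma}\label{count}
There is a real linear combination $\nu$ of at most $\kappa$ members of
$\mathcal C_w$ such that, whenever $\tau[W]$ has a consistent background theory,
the value of $\nu$ on the table of $W$ is the number of extensions of $\tau[W]$
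containing $b$.
\end{lemma}

\begin{proof}
A \emph{test} asks whether a given Boolean combination of $b$ and the formulae of
$\tau[W]$ is unsatisfiable. Under a fixed assignment to the variables, all these
formulae can be evaluated by reading at most $w$ cells of the table, one for
each occurrence of $\mathsf w$, innermost first. Satisfiability is thus a
disjunction of decision trees of depth at most $w$, and every test is in
$\mathcal C_w$. A Boolean function of $t$ tests is a multilinear polynomial in
them, hence a linear combination of at most $2^t$ members of $\mathcal C_w$.

By Lemma~\ref{basic}, we have to count the selected sets $A$ with $E_A\models b$.
Call $\rho:A\to\{1,\ldots,m\}$ a \emph{ranking} if, for each $d\in A$ with
$\rho(d)=j$, the background theory and the consequences of the defaults of rank
less than $j$ entail $\pre(d)$, while for $j>1$ those of rank less than $j-1$ do
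not suffice. Define $A_0=\emptyset$ and
$A_j=\{d\in A: E_{A_{j-1}}\models\pre(d)\}$. By induction and monotonicity, any
ranking has $\{d:\rho(d)\leq j\}=A_j$, so there is at most one. If $A$ can be
ordered so that each precondition follows from the background theory and the
earlier consequences, then $A_m=A$, and the least $j$ with $d\in A_j$ defines a
ranking. Conversely, a ranking provides such an order.

We may therefore sum, over the $(m+1)^m$ pairs $(A,\rho)$, the indicator that
$\rho$ is a ranking, $A$ is selected, and $E_A\models b$. Checking the ranking
takes at most $2m$ tests. For Reiter default logic we further test whether $E_A$
is consistent and whether it entails $b$. For each default we also test whether
$E_A$ entails its precondition and whether $E_A$ is consistent with its
justification. The total is at most $4m+2$. For justified default logic,
maximality is determined after $m^2$ more tests, on the consistency of
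$E_A\wedge\cons(d)\wedge\just(d')$ for all $d$ and $d'$.
\end{proof}

\subsection{Restrictions of the Table}

An \emph{$h$-restriction} chooses one cell in every row. It leaves $h$ of the
chosen cells free, sets the other chosen cells to $1$, and sets all remaining
cells to $0$. There are $\binom{N}{h}N^N$ such restrictions. The \emph{degree} of
a restricted function is that of the multilinear real polynomial representing it
on the free cells.

The next lemma is a version of H{\aa}stad's switching lemma \cite{Has86} for
these restrictions, proved by Razborov's encoding method \cite{Raz95}.

\begin{lemma}\label{switch}
Let $w\geq1$ and $1\leq h\leq N$. A member of $\mathcal C_w$ has degree $h$ under
at most $(N+1)^N(4w)^h$ of the $h$-restrictions.
\end{lemma}

\begin{proof}
The negation of the function is a DNF formula with terms of at most $w$ literals,
and has degree $h$ under the same restrictions. We may assume that no term
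mentions a cell twice. Fix an order of the terms and of the literals in each.

Given a restriction, evaluate the formula as follows. Take the first term not
yet falsified. Answer $0$ if there is none, and $1$ if it has no unread free
cell. Otherwise read all its unread free cells and repeat. A decision tree of
depth less than $h$ has degree less than $h$. So, if the degree is $h$, some
branch reads all free cells. Fix such a branch. Let
$\lambda_1,\ldots,\lambda_s$ be the terms that cause cells to be read on it, and
$I_j$ the set of cells read for $\lambda_j$.

Complete the restriction to a table $M$ by giving the cells of each $I_j$ the
values that satisfy their literals in $\lambda_j$. Each row of $M$ has at most
one $1$, so there are at most $(N+1)^N$ possibilities for $M$. List the free
cells in the order $I_1,\ldots,I_s$. Record for each its position in its term,
its value on the branch, and whether it is the last of its set. There are at most
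$(4w)^h$ such records.

The table and the record determine the restriction. Suppose that
$I_1,\ldots,I_{j-1}$ have been recovered, and overwrite these cells of $M$ with
their values on the branch. In the resulting table, all terms before $\lambda_j$
are false and $\lambda_j$ is true. This identifies $\lambda_j$, and the record
then gives $I_j$. Once all free cells are known, the rest of the restriction is
read from $M$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{lower}
Let $\tau$ have $m$ defaults and $w$ occurrences of $\mathsf w$. Suppose that, for
every consistent $W(V,Y)$, the theory $\tau[W]$ is a faithful translation of
multiplicity at most $k$ of $\langle D_n,W\rangle$, the latter taken under a
global semantics. Then
\[
k\,w\,m\log(m+1)=\Omega(2^n)
\]
if the target is Reiter default logic, and $kwm^2=\Omega(2^n)$ if it is justified
default logic.
\end{theorem}

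\begin{proof}
Depending on $W$, the original theory has one extension or two, so $m,w\geq1$.
On a nonzero table, the function $\nu$ of Lemma~\ref{count} takes a value in
$\{1,\ldots,k\}$ if there is a zero row, and the value $0$ otherwise. As in
simulations of machines with few accepting paths \cite{KSTT92}, consider
\[
\eta=\prod_{j=1}^k\Bigl(1-\frac{\nu}{j}\Bigr).
\]
On nonzero tables, $\eta$ is $0$ if there is a zero row and $1$ otherwise. Since
$\mathcal C_w$ is closed under products, $\eta$ is a linear combination of at
most $(\kappa+1)^k$ of its members.

Let $h=\lfloor N/(8w)\rfloor$, and assume first that $h\geq1$. Since $h<N$, every
table that completes an $h$-restriction is nonzero. It has a zero row exactly
when some free cell is $0$. Hence every $h$-restriction turns $\eta$ into the
product of the free cells, which has degree $h$. At least one of the functions
in the combination must then have degree $h$. By Lemma~\ref{switch},
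\[
\binom{N}{h}N^N\leq(\kappa+1)^k(N+1)^N(4w)^h .
\]
Using $\binom{N}{h}\geq(N/h)^h$ and $(1+1/N)^N<4$, we obtain
\[
2^h\leq\Bigl(\frac{N}{4wh}\Bigr)^h\leq4(\kappa+1)^k .
\]
Thus $h\leq k\log_2(\kappa+1)+2$, which also holds if $h=0$. It follows that
\[
2^n<8w\bigl(k\log_2(\kappa+1)+3\bigr).
\]
Finally, $\log_2(\kappa+1)$ is $O(m\log(m+1))$ for Reiter default logic and
$O(m^2)$ for justified default logic.
\end{proof}

If $W$ is the disjunction of its variables, $\langle D_n,W\rangle$ has size
$O(n)$, while writing $\tau[W]$ takes $\Omega(m+w)$ symbols. The theorem
therefore gives the following unconditional result.

\begin{corollary}\label{expo}
Every schematic bijective faithful translation from constrained or rational
default logic to Reiter or justified default logic maps some theories of size
$O(n)$ to theories of size $\Omega(2^{n/3})$. A modular one into Reiter default
logic produces $\Omega(2^n/n)$ defaults on these theories.
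\end{corollary}

Relaxing bijectivity slightly does not help: a polysize schematic faithful
translation must have multiplicity at least $2^n/n^{O(1)}$ on some theory
$\langle D_n,W\rangle$. No extension of these theories has more than $2^n$
selected sets. Creating one extension for each selected set, as in \cite{DS05},
is therefore within a polynomial factor of the best possible.

We finally show that, for $D_n$ and Reiter default logic, each of the three
parameters can be traded for the others at nearly the rate of
Theorem~\ref{lower}.

\begin{theorem}\label{tight}
Let $n=n_1+n_2+n_3$, with nonnegative integer summands. There is a template
satisfying the hypothesis of Theorem~\ref{lower} for Reiter default logic with
$k=2^{n_1}$, $m=2^{n_2}+2n_1+3$ and $w=2^{n_3}+1$. In particular,
$kwm\leq12\cdot2^n$ whenever $n_1\leq2^{n_2}$.
\end{theorem}

\begin{proof}
Take a new variable $o$, a tuple $S$ of $n_1$ new variables, and new copies
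$V_j,Y_j$ of $V,Y$ for each $j\in\{0,1\}^{n_3}$. The background theory is
\[
B=\neg a\wedge\mathsf w(V,Y)\wedge\bigwedge_j\mathsf w(V_j,Y_j).
\]
The defaults are $\top\Rightarrow b$ and $\top\Rightarrow\neg b$, the pair
$b\Rightarrow s$ and $b\Rightarrow\neg s$ for each $s\in S$, and
\[
b\wedge\bigvee_j(V_j\neq Sij)\ \Rightarrow\ o\quad(i\in\{0,1\}^{n_2}),
\qquad\qquad\frac{b:\neg o}{\bot},
\]
where $Sij$ denotes concatenation.

Choosing $\neg b$ gives the single extension $\Cn(B\wedge\neg b)$. Choosing $b$
forces the choice of an assignment $\sigma$ to $S$, and the last default requires
$o$ to be derived. The copies of $W$ have disjoint alphabets, so
$B\wedge\sigma$ entails $\bigvee_j(V_j\neq Sij)$ exactly when some row
$\sigma ij$ is zero. The remaining extensions are therefore
$\Cn(B\wedge b\wedge\sigma\wedge o)$, one for each prefix $\sigma$ of the index of
a zero row. There are at most $2^{n_1}$ of them, and all are var-equivalent to
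$W\wedge\neg a\wedge b$.
\end{proof}

\section{Conclusions}

The seven open cases of \cite{Lib07} amount to two questions of complexity
theory: whether $\Sig$ can be made unambiguous, and whether it can with advice.
If so, the global semantics can be translated bijectively into Reiter default
logic in polynomial time in the first case, and into normal default logic in
polynomial size in the second. If not, the corresponding translations do not
exist.

Such a translation would have to differ from those of \cite{DS05} in two
respects. It would have to inspect the background theory, since schematic
translations need exponential size. Unless the polynomial hierarchy collapses,
it would also have to conceal which defaults generate an extension.

Whether (U) or (U$'$) alone implies a collapse remains open. For schematic
translations, a logarithmic factor separates the bounds for Reiter default
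logic, and we do not know whether the factor $m^2$ for justified default logic
can be reduced.

\end{document}
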